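\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{A Short Proof of the Estimation and Kriging Rates for Multivariate Spatio-temporal Data with Latent Low-dimensional Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Yao and Chen (2017) predict a multivariate spatio-temporal process at an unobserved site by fitting a matrix factor model and smoothing its spatial loadings. We give a short proof of their bound on the kriging error, and of the bound on the loading spaces that underlies it, for the same estimators and for strong and weak factors alike. One elementary matrix inequality controls both the estimated loading spaces and the error at a given site. The re-estimation step is a best low-rank approximation and costs only a factor of two. No eigenvector perturbation theorem, rotation matrix or random matrix bound is used. Two of the three terms in the original loading bound turn out to be unnecessary. We also state the conditions on the noise and the sieve that the original argument leaves implicit, and show why such conditions are needed.
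\end{abstract}

\section{Introduction}

Monitoring networks record many variables at many sites over long periods, and a basic task is to predict all the variables at a site without a monitor. Chen, Yao and Chen (2017), hereafter CYC, combine the matrix factor model of Wang, Liu and Chen (2019) with the splitting of sites by which Huang, Yao and Zhang (2016) remove the nugget effect. Their theory is a chain of four theorems. It starts from a rate for the spatial loading spaces (their Theorem 1) and ends with a rate for the kriging error at a new site (their Theorem 4).

The original proof passes through twelve lemmas. As in Lam, Yao and Bathia (2011), a sum of squared sample covariance matrices is compared with its population version, and an eigenvector perturbation theorem is applied. A second eigenanalysis is handled with a rotation matrix in the manner of Bai (2003), whose convergence to the identity rests on an argument of Fan, Liao and Wang (2016). Factors, loadings and loading functions are then bounded one at a time and multiplied together. The later version of the paper (Chen, Yun, Chen and Yao, 2020) also proceeds through separate bounds for loadings and factors. Shorter arguments exist for parts of this route. Chen, Yang and Zhang (2022) and Han, Chen, Yang and Zhang (2024) write the first eigenanalysis as the singular value decomposition of an unfolded array. They combine the theorem of Wedin (1972) with Gaussian random matrix bounds, and obtain sharper loading rates for Gaussian noise. Bai and Ng (2020) simplify the theory of principal components, still by means of rotation matrices.

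In this paper we prove both ends of the chain from two observations. First, let $\hat P$ project onto the $k$ leading eigenvectors of a non-negative definite matrix $\hat M$ with $k$th eigenvalue $\hat\lambda_k$. Then
\begin{equation}\label{eq:key}
\hat\lambda_k\hat P\preceq \hat M .
\end{equation}
In directions orthogonal to the true loadings, the right side is of the size of the noise. Summing over these directions gives the loading rate. Second, the kriging predictor is a weighted sum of the rows of a best low-rank approximation, so its factors and loadings need never be separated. We split the weight vector into a part inside the loading spaces and a part orthogonal to them. The first part is so short that the average error over all sites controls it. The second is controlled by \eqref{eq:key} again, now in a single direction.

The unfolding, and the comparison with its noiseless sample version, are taken from Chen, Yang and Zhang (2022). Inequality \eqref{eq:key} is a form of the familiar eigen-equation argument behind $\sin\Theta$ theorems. The factor of two is a standard consequence of Eckart and Young (1936); see Luo, Han and Zhang (2021) for refinements. The sieve bias is bounded by Lebesgue's classical argument. Our contribution is the way these are combined, in particular the splitting of the weights. The proof also settles two points that CYC pass over: the estimated loadings depend on the noise to which they are applied, and a bound on the average error over sites is not yet a bound at a given site.

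Theorems 2 and 3 and Proposition 1 of CYC are intermediate steps towards their kriging bound. We need and prove only a time-averaged form of the first, and make no claim about the rest.

Sections 2, 3 and 4 recall the model, the estimators and the predictor. Section 5 states the conditions and results and compares them with those of CYC. The Appendix contains all proofs.

\section{The Model}

At time $t$ and site $s\in\cS\subset\mathbb R^2$, the $p$ observed variables are
\[
y_t(s)=\xi_t(s)+\epsilon_t(s),\qquad \xi_t(s)=BX_t'a(s).
\]
Here $X_t$ is a latent $d\times r$ matrix, $B$ is a $p\times r$ loading matrix, and $a(s)=(a_1(s),\dots,a_d(s))'$ is a vector of loading functions. As in the theory of CYC, there are no covariates, $d$ and $r$ are known, and $X_t$ and $\epsilon_t(s)$ have mean zero. The nugget $\epsilon_t(s)$ has covariance matrix $\Sigma_\epsilon(s)$. It is uncorrelated across distinct pairs $(t,s)$, and uncorrelated with the factors at all leads and lags.

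The data are observed at times $1,\dots,T$ and sites $s_1,\dots,s_n$. Sites and loadings are non-random and may change with $n$ and $p$. With one row for each site,
\[
Y_t=\Xi_t+E_t,\qquad \Xi_t=AX_tB',\qquad A=[a_j(s_i)].
\]
We write $x_t=\vect(X_t)$ and $e_t=\vect(E_t)$. The $n\times pT$ matrix $\Xi=(\Xi_1,\dots,\Xi_T)$ has rank at most $d$.

\section{Estimation}

\subsection{The Loading Matrices $A_1$, $A_2$ and $B$}

Split the sites into sets $\cS_1$ and $\cS_2$ of sizes $n_1$ and $n_2$, listing $\cS_1$ first. Let $Y_{lt}$ and $A_l$ consist of the rows of $Y_t$ and $A$ that belong to $\cS_l$. With $Y_{lt,\cdot i}$ the $i$th column of $Y_{lt}$ and $h_0\ge1$ a fixed maximal lag, put
\[
\hat\Omega_{A,ij}=\frac1T\sum_{t=1}^T Y_{1t,\cdot i}Y_{2t,\cdot j}',\qquad
\hat\Omega_{B,ij}(h)=\frac1{T-h}\sum_{t=1}^{T-h}y_t(s_i)y_{t+h}(s_j)',
\]
\[
\hat M_1=\sum_{i,j=1}^p\hat\Omega_{A,ij}\hat\Omega_{A,ij}',\qquad
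\hat M_2=\sum_{i,j=1}^p\hat\Omega_{A,ij}'\hat\Omega_{A,ij},\qquad
\hat M_B=\sum_{h=1}^{h_0}\sum_{i,j=1}^n\hat\Omega_{B,ij}(h)\hat\Omega_{B,ij}(h)'.
\]
The columns of $\hat A_l$ are $d$ leading orthonormal eigenvectors of $\hat M_l$. Those of $\hat B$ are $r$ leading orthonormal eigenvectors of $\hat M_B$.

\subsection{The Signal Matrix $\Xi_t$}

Let $\hat P_l=\hat A_l\hat A_l'$, $\hat P=\diag(\hat P_1,\hat P_2)$ and $\hat Q=\hat B\hat B'$. The signal is estimated by
\[
\hat\Xi_t=\hat PY_t\hat Q,\qquad \hat\Xi=(\hat\Xi_1,\dots,\hat\Xi_T).
\]
The orthogonal projections onto the column spaces $\cM(A_l)$ and $\cM(B)$ are denoted by $P_l$ and $Q$, and $P=\diag(P_1,P_2)$.

\subsection{The Loading Matrix $A$ and the Loading Functions}

A second eigenanalysis merges the two sets of sites. Put $\hat\Psi=(\hat\Xi_1\hat B,\dots,\hat\Xi_T\hat B)$, and let the rows of $(rT)^{-1/2}\hat W$ be $d$ leading orthonormal eigenvectors of $\hat\Psi'\hat\Psi$. The re-estimated factors are the $d\times r$ blocks of $\hat W=(\hat W_1,\dots,\hat W_T)$, and the re-estimated loading matrix is $\hat A=\hat\Psi\hat W'/(rT)$.

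A function $\hat a_j$ from a linear sieve space $\Theta_n$ is then fitted to the $j$th column of $\hat A$, by least squares or another linear rule. At a given site $s_0$ this means that
\[
\hat a(s_0)=\hat A'w
\]
for a vector of weights $w\in\mathbb R^n$ that does not depend on the observations.

\section{Prediction}

The predictor at the new site is
\[
\hat\xi_t(s_0)=\hat B\hat W_t'\hat a(s_0),\qquad t=1,\dots,T.
\]
We stack these vectors into $\hat\xi(s_0)\in\mathbb R^{pT}$, and the true values $\xi_t(s_0)$ into $\xi(s_0)$.

\section{Asymptotic properties}

Let $n,p,T\to\infty$ with $d$ and $r$ fixed. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_2$ for the spectral norm, and $\sigma_k$ for the $k$th largest singular value. Positive constants $c$ and $C$ do not depend on $n,p,T$. For two $k$-dimensional spaces with orthogonal projections $\hat\Pi$ and $\Pi$, the distance $\cD$ used by CYC is given by
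\begin{equation}\label{eq:dist}
k\,\cD^2=k-\tr(\hat\Pi\Pi)=\norm{\hat\Pi(I-\Pi)}^2=\tfrac12\norm{\hat\Pi-\Pi}^2 .
\end{equation}

\begin{condition}\label{c:mix}
\textbf{Mixing and moments.} The process $\{x_t\}$ is strictly stationary. For some $q>2$, $\E\norm{x_t}^{2q}\le C$ and the strong mixing coefficients satisfy $\sum_{k\ge1}\alpha(k)^{1-2/q}\le C$.
\end{condition}

The inequality of Davydov (1968) states that $|\Cov(U,V)|\le C\alpha^{1-2/q}(\E|U|^q\,\E|V|^q)^{1/q}$, where $\alpha$ is the mixing coefficient between $U$ and $V$. Apply it to products of two coordinates $z_t,z_t^*$ of $x_t$ and sum the covariances. This gives
\begin{equation}\label{eq:var}
\Var\Big(\sum_{t=1}^{T-h}z_tz^*_{t+h}\Big)\le CT,\qquad 0\le h\le h_0 .
\end{equation}

\begin{condition}\label{c:noise}
\textbf{Nugget effect.} (a) Inequality \eqref{eq:var} also holds when one or both of $z_t,z_t^*$ are coordinates of $e_t$. (b) $\max_i\norm{\Sigma_\epsilon(s_i)}_2\le C$.
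\end{condition}

\begin{condition}\label{c:rank}
\textbf{Number of factors.} We have $\sigma_d(\Gamma_A)\ge c$ and $\sigma_r(\Gamma_B)\ge c$, where
\[
\Gamma_A=\E(X_t\otimes x_t'),\qquad
\Gamma_B=\big(\E(X_t'\otimes x_{t+1}'),\dots,\E(X_t'\otimes x_{t+h_0}')\big).
\]
\end{condition}

\begin{condition}\label{c:strength}
\textbf{Factor strength.} For some $\delta,\gamma\in[0,1]$, all $d$ squared singular values of $A_l$ are of exact order $n_l^{1-\delta}$, $l=1,2$, and all $r$ squared singular values of $B$ are of exact order $p^{1-\gamma}$.
\end{condition}

\begin{condition}\label{c:sieve}
\textbf{Smoothness and sieve.} (a) The functions $n^{\delta/2}a_j$ lie in a fixed ball of the H\"older space of order $\kappa$ on $\cS$; in particular they are uniformly bounded. (b) Every function in this ball is within $CJ_n^{-\kappa}$ of $\Theta_n$ in the supremum norm. The weights satisfy $\sum_i|w_i|\le C$, and $\sum_iw_ig(s_i)=g(s_0)$ for all $g\in\Theta_n$.
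\end{condition}

Conditions \ref{c:mix} and \ref{c:strength} are contained in Conditions 1--4 of CYC. For a fixed law of the factors, Condition \ref{c:rank} says that the population versions of $\hat M_l$ and $\hat M_B$ have $d$ and $r$ positive eigenvalues, as CYC assume in their Sections 3.1 and 3.2. We use it in place of the autocovariance requirements in their Condition 2.

The other two conditions spell out what their proof uses. CYC print no condition on the size of the nugget, although their appendix cites a sixth condition and relies on root-$T$ convergence of sample covariances and on Condition \ref{c:noise}(b). Condition \ref{c:sieve}(a) is their Condition 5 when $\delta=0$. For $\delta>0$ it has the scaling used in their sieve lemmas. Condition \ref{c:sieve}(b) lists the approximation and stability properties for which they refer to Schumaker (2007, Chapter 12). Appendix \ref{app:cond} verifies these conditions in standard cases, and shows that the printed statements are false if nothing is added to the printed conditions.

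From now on,
\[
\rho=n^\delta p^\gamma .
\]
The first result concerns the loading spaces. It allows any split of the sites.

\begin{theorem}\label{th:load}
Under Conditions \ref{c:mix}, \ref{c:noise}(a), \ref{c:rank} and \ref{c:strength}, if $\rho T^{-1/2}\to0$, then for $l=1,2$
\[
\cD\big(\cM(\hat A_l),\cM(A_l)\big)=O_p\big((n_1n_2)^{\delta/2}p^\gamma T^{-1/2}\big),\qquad
\cD\big(\cM(\hat B),\cM(B)\big)=O_p(\rho T^{-1/2}).
\]
In particular, all three distances are $O_p(\rho T^{-1/2})$. The bound for $\hat A_l$ does not use the condition on $\Gamma_B$.
\end{theorem}

Theorem 1 of CYC has the rate $\{(n_1n_2^{\delta-1}p^\gamma+n_1^{\delta-1}n_2p^\gamma+n_1^\delta n_2^\delta p^{2\gamma})/T\}^{1/2}$. Theorem \ref{th:load} shows that the last term suffices.

The second result bounds the average error of the estimated signal.

\begin{theorem}\label{th:signal}
Under Conditions \ref{c:mix}--\ref{c:strength}, if $\rho T^{-1/2}\to0$, then
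\[
\frac1{npT}\norm{\hat\Xi-\Xi}^2=O_p\Big(\frac\rho T+\frac1{np}\Big).
\]
\end{theorem}

The main result bounds the kriging error at the given site $s_0$.

\begin{theorem}\label{th:krig}
Under Conditions \ref{c:mix}--\ref{c:sieve}, if $\rho T^{-1/2}\to0$ and $n_1\asymp n_2$, then
\[
\frac1{pT}\norm{\hat\xi(s_0)-\xi(s_0)}^2=O_p\Big(\frac{J_n^{-2\kappa}}{\rho}+\frac\rho T+\frac1{np}\Big).
\]
\end{theorem}

This implies Theorem 4 of CYC, whose rate is $J_n^{-2\kappa}/\rho+\Delta_{npT}+1/T$ with
\[
\Delta_{npT}=\frac\rho T+\Big(\frac{\rho}{npT}\Big)^{1/2}+\frac1{np}.
\]
The requirements $\rho T^{-1/2}\to0$ and $n_1\asymp n_2$ are those which their Theorem 4 inherits from their Theorems 1 and 2.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.
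\item Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Chen, E. Y., Yun, X., Chen, R. and Yao, Q. (2020). Modeling multivariate spatial-temporal data with latent low-dimensional dynamics. arXiv:2002.01305.
\item Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. \emph{J. Amer. Statist. Assoc.} 117, 94--116.
\item Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics} 188, 447--465.
\item Chen, Y., Yao, Q. and Chen, R. (2017). Multivariate spatial-temporal prediction on latent low-dimensional functional structure with non-stationarity. arXiv:1710.06351.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
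\item Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1, 211--218.
\item Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. \emph{Ann. Statist.} 44, 219--254.
\item Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. \emph{Ann. Statist.} 52. arXiv:2006.02611.
\item Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent low-dimensional structures. arXiv:1609.06789.
\item Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.
\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. \emph{Biometrika} 98, 901--918.
\item Luo, Y., Han, R. and Zhang, A. R. (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. \emph{Linear Algebra Appl.} 630. arXiv:2008.01312.
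\item Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edn. Cambridge University Press.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.
\end{list}

\appendix
\section{Proofs}

\subsection{Factor loadings}

\begin{lemma}\label{lem:key}
Let $\hat G=G+Z$, where $G$ has rank $k$ and $\norm Z\le\sigma_k(G)/2$. Let $\hat\Pi$ project onto $k$ leading eigenvectors of $\hat G\hat G'$. Then every vector or matrix $V$ with $V'G=0$ satisfies
\[
\norm{\hat\Pi V}\le 2\norm{V'Z}/\sigma_k(G).
\]
\end{lemma}

\begin{proof}
Every unit vector $b$ in the $k$-dimensional space $\cM(G)$ has $\norm{b'\hat G}\ge\sigma_k(G)/2$. Hence the $k$th eigenvalue $\hat\lambda_k$ of $\hat G\hat G'$ is at least $\sigma_k(G)^2/4$. The spectral decomposition gives $\hat\lambda_k\hat\Pi\preceq\hat G\hat G'$, so $\hat\lambda_k\norm{\hat\Pi V}^2\le\norm{V'\hat G}^2=\norm{V'Z}^2$.
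\end{proof}

Collect the columns of all the $\hat\Omega_{A,ij}$ in one matrix, and those of all the $\hat\Omega_{B,ij}(h)$ in another:
\[
\hat G_1=\frac1T\sum_{t=1}^TY_{1t}\otimes\vect(Y_{2t})',\qquad
\hat G_B=\Big(\frac1{T-h}\sum_{t=1}^{T-h}Y_t'\otimes\vect(Y_{t+h})'\Big)_{h=1,\dots,h_0},
\]
where the $h_0$ blocks stand side by side. Define $\hat G_2$ by exchanging the indices 1 and 2. Then $\hat M_l=\hat G_l\hat G_l'$ and $\hat M_B=\hat G_B\hat G_B'$.

Let $G_l$ and $G_B$ be the same matrices computed from $\Xi_t$ in place of $Y_t$, and put $Z_l=\hat G_l-G_l$ and $Z_B=\hat G_B-G_B$. The product rule for Kronecker products gives
\begin{equation}\label{eq:factor}
G_l=A_l\,\hat\Gamma_A\,(B\otimes B\otimes A_{3-l})',\qquad
G_B=B\,\hat\Gamma_B\,(I_{h_0}\otimes A\otimes B\otimes A)',
\end{equation}
where $\hat\Gamma_A$ and $\hat\Gamma_B$ are $\Gamma_A$ and $\Gamma_B$ with time averages in place of expectations.

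\begin{lemma}\label{lem:noise}
Under Conditions \ref{c:noise}(a) and \ref{c:strength}, $\E\norm{Z_l}^2\le Cn_1n_2p^2/T$ and $\E\norm{Z_B}^2\le Cn^2p^2/T$. The row $Z_{l,i}$ of $Z_l$ that belongs to the site $s_i$ satisfies $\E\norm{Z_{l,i}}^2\le C(1+\norm{a(s_i)}^2)np^2/T$.
\end{lemma}

\begin{proof}
For a cell $\mu=(i,j)$, the entry $\Xi_{t,\mu}$ is a linear combination of the $dr$ coordinates of $x_t$. Its coefficient vector has length $\theta_\mu=\norm{a(s_i)}\norm{B_{j\cdot}}$. Each entry of $Z_l$ or $Z_B$ is the time average of
\[
\Xi_{t,\mu}E_{t+h,\nu}+E_{t,\mu}\Xi_{t+h,\nu}+E_{t,\mu}E_{t+h,\nu},
\]
where either $h\ge1$ or the cells $\mu$ and $\nu$ lie at different sites. It therefore has mean zero, and by \eqref{eq:var} its mean square is at most $C(1+\theta_\mu^2)(1+\theta_\nu^2)/T$. By Condition \ref{c:strength}, the sum of $1+\theta_\mu^2$ is at most $Cp(1+\norm{a(s_i)}^2)$ over the cells at $s_i$, and at most $Cn_lp$ over the cells in $\cS_l$. Summing over $\mu$, $\nu$ and $h$ gives the three bounds.
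\end{proof}

\begin{proof}[Proof of Theorem \ref{th:load}]
Put $\tau=(n_1n_2)^{(1-\delta)/2}p^{1-\gamma}$. Since $A'A=A_1'A_1+A_2'A_2$, the squared singular values of $A$ are of order $n^{1-\delta}$. By \eqref{eq:var}, $\hat\Gamma_A-\Gamma_A$ and $\hat\Gamma_B-\Gamma_B$ are $o_p(1)$. Multiply the smallest singular values of the factors in \eqref{eq:factor}. With probability tending to one,
\[
\cM(G_l)=\cM(A_l),\quad\sigma_d(G_l)\ge c\tau,\qquad
\cM(G_B)=\cM(B),\quad\sigma_r(G_B)\ge c\,np/\rho .
\]
By Lemma \ref{lem:noise},
\[
\frac{\norm{Z_l}}{\tau}=O_p\big((n_1n_2)^{\delta/2}p^\gamma T^{-1/2}\big),\qquad
\frac{\norm{Z_B}}{np/\rho}=O_p(\rho T^{-1/2}).
\]
Both ratios are $o_p(1)$, so Lemma \ref{lem:key} applies with probability tending to one. Take $V=I-P_l$ and $V=I-Q$ respectively, and use \eqref{eq:dist}.
\end{proof}

\subsection{Signal estimation and re-estimation}

Conditions \ref{c:mix} and \ref{c:strength} give
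\begin{equation}\label{eq:size}
\norm\Xi^2\le\norm A_2^2\norm B_2^2\sum_t\norm{X_t}^2=O_p(npT/\rho).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:signal}]
The matrices $K=Q\otimes P$ and $\hat K=\hat Q\otimes\hat P$ are orthogonal projections of rank $2dr$. Since $\hat K-K=(\hat Q-Q)\otimes\hat P+Q\otimes(\hat P-P)$, Theorem \ref{th:load} and \eqref{eq:dist} give $\norm{\hat K-K}=O_p(\rho T^{-1/2})$. Now
\[
\vect(\hat\Xi_t-\Xi_t)=(\hat K-K)\vect(\Xi_t)+\hat Ke_t .
\]
By \eqref{eq:size}, the squared norms of the first term sum over $t$ to $O_p(np\rho)$.

For the second term put $\hat\Sigma=T^{-1}\sum_te_te_t'$ and $\Sigma=\E\hat\Sigma$. The nugget is uncorrelated across sites, so Condition \ref{c:noise} gives $\norm\Sigma_2\le C$ and $\norm{\hat\Sigma-\Sigma}=O_p(npT^{-1/2})$. We have
\[
\frac1T\sum_t\norm{\hat Ke_t}^2=\tr(\hat K\hat\Sigma)
=\tr(K\hat\Sigma)+\tr\{(\hat K-K)\Sigma\}+\tr\{(\hat K-K)(\hat\Sigma-\Sigma)\}.
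\]
On the right, the first trace is non-negative with mean at most $2dr\norm\Sigma_2$. The second is at most $2dr\norm\Sigma_2$. The third is $O_p(np\rho/T)$ by the Cauchy--Schwarz inequality. Hence $\norm{\hat\Xi-\Xi}^2=O_p(np\rho+T)$.
\end{proof}

The re-estimated signal is $\tilde\Xi=\hat A\hat WH'$, where $H=I_T\otimes\hat B$ has orthonormal columns. By construction, $\hat A\hat W$ is the singular value decomposition of $\hat\Psi$ truncated at rank $d$. Since $\hat\Xi=\hat\Psi H'$, the matrix $\tilde\Xi$ is the same truncation of $\hat\Xi$. It is thus a closest matrix to $\hat\Xi$ in Frobenius norm among those of rank at most $d$ (Eckart and Young, 1936). One such matrix is $\Xi$, so
\begin{equation}\label{eq:two}
\norm{\tilde\Xi-\Xi}\le\norm{\tilde\Xi-\hat\Xi}+\norm{\hat\Xi-\Xi}\le2\norm{\hat\Xi-\Xi}.
\end{equation}
Moreover,
\begin{equation}\label{eq:range}
\tilde\Xi=\hat P\tilde\Xi,\qquad \norm{\tilde\Xi}^2=O_p(npT/\rho).
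\end{equation}
The identity holds because $\hat\Psi=\hat P\hat\Psi$. The bound follows from \eqref{eq:size}, \eqref{eq:two} and Theorem \ref{th:signal}, because $\rho^2=o(T)$ and $\rho\le np$.

\subsection{Sieve approximation and kriging}

\begin{proof}[Proof of Theorem \ref{th:krig}]
The predictor is $\hat\xi(s_0)'=w'\tilde\Xi$. Split the weights as $w=u+v$ with $u=Pw$. Then $v'\Xi=0$, so
\begin{equation}\label{eq:split}
\hat\xi(s_0)'-\xi(s_0)'=\{w'\Xi-\xi(s_0)'\}+u'(\tilde\Xi-\Xi)+v'\tilde\Xi .
\end{equation}
We write $w^{(l)},u^{(l)},v^{(l)}$ for the subvectors that belong to $\cS_l$, and bound the three terms in turn.

\emph{First term.} For every $g\in\Theta_n$, Condition \ref{c:sieve}(b) gives
\[
\Big|\sum_iw_ia_j(s_i)-a_j(s_0)\Big|\le\Big(1+\sum_i|w_i|\Big)\sup_{\cS}|a_j-g| .
\]
Thus $\norm{A'w-a(s_0)}\le Cn^{-\delta/2}J_n^{-\kappa}$. The $t$th block of the first term is $\{A'w-a(s_0)\}'X_tB'$, so
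\[
\frac1{pT}\norm{w'\Xi-\xi(s_0)'}^2=O_p(J_n^{-2\kappa}/\rho).
\]

\emph{Second term.} Conditions \ref{c:strength} and \ref{c:sieve} and $n_l\asymp n$ give
\[
\norm{u^{(l)}}=\norm{P_lw^{(l)}}\le\frac{\norm{A_l'w^{(l)}}}{\sigma_d(A_l)}
\le\frac{\sum_i|w_i|\,\norm{a(s_i)}}{\sigma_d(A_l)}\le Cn^{-1/2}.
\]
By \eqref{eq:two} and Theorem \ref{th:signal},
\[
\frac1{pT}\norm{u'(\tilde\Xi-\Xi)}^2\le\frac C{npT}\norm{\hat\Xi-\Xi}^2=O_p\Big(\frac\rho T+\frac1{np}\Big).
\]

\emph{Third term.} Since $v=w-u$ and $a$ is uniformly bounded, Lemma \ref{lem:noise} gives
\[
\E\norm{(v^{(l)})'Z_l}\le\sum_{s_i\in\cS_l}|w_i|\,\E\norm{Z_{l,i}}+\norm{u^{(l)}}\,\E\norm{Z_l}\le Cp\sqrt{n/T}.
\]
Apply Lemma \ref{lem:key} as in the proof of Theorem \ref{th:load}, now with $V=v^{(l)}$. Here $\tau\asymp np/\rho$, so $\norm{\hat Pv}^2=O_p(\rho^2/(nT))$. By \eqref{eq:range},
\[
\frac1{pT}\norm{v'\tilde\Xi}^2\le\frac1{pT}\norm{\hat Pv}^2\norm{\tilde\Xi}^2=O_p(\rho/T).
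\]
Inserting the three bounds in \eqref{eq:split} completes the proof.
\end{proof}

\subsection{Remarks on the conditions}\label{app:cond}

The proofs above do not depend on this subsection.

\emph{Cases in which Condition \ref{c:noise}(a) holds.} Suppose that every pair of coordinates of $(x_t,e_t)$ satisfies the mixing and moment bounds of Condition \ref{c:mix}, with common constants. Then Davydov's inequality gives \eqref{eq:var} as before. Alternatively, suppose that the $E_t$ are independent over time, independent of the factors, and have entries with bounded fourth moments. Then the summands in \eqref{eq:var} are uncorrelated and have bounded variances whenever one of the two series is a coordinate of $e_t$.

\emph{Uncorrelated noise is not enough.} Let $d=r=1$, $a\equiv1$, $B=\mathbf 1_p$ and $n_1=n_2$, so that $\delta=\gamma=0$. Let $X_t$ be a stationary Gaussian AR(1) process with variance one and a non-zero coefficient. Put $E_t=2g_t\eta\zeta'$, where the $g_t$ are standard normal and the entries of $\eta\in\mathbb R^n$ and $\zeta\in\mathbb R^p$ are symmetric random signs, all independent of each other and of the factors. This noise is uncorrelated over time, sites and variables, and the printed hypotheses of Theorem 1 of CYC hold. Let $\eta_1$ be the part of $\eta$ in $\cS_1$. Expanding $\hat G_1$, and using $T^{-1}\sum_tX_tg_t=o_p(1)$ and $\mathbf 1'\zeta/p=o_p(1)$, we find
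\[
\frac{\hat M_1}{n_1n_2p^2}=\frac{\mathbf 1\mathbf 1'+16\,\eta_1\eta_1'}{n_1}+o_p(1)
\]
in spectral norm. Since $\mathbf 1'\eta_1/n_1=o_p(1)$, the leading eigenvector is asymptotically orthogonal to $A_1=\mathbf 1$. Hence $\cD(\cM(\hat A_1),\cM(A_1))\to1$ in probability.

\emph{The rank of $\Gamma_A$.} If $b'\Gamma_A=0$ for some $b\ne0$, then $b'X_t=0$ almost surely. Replacing $A$ by $A+fb'$, for any $f\in\mathbb R^n$, then leaves the data unchanged, so the loading spaces are not identified.

\emph{Cases in which Condition \ref{c:sieve}(b) holds.} Divide a square $\cS$ into $J_n\times J_n$ equal cells, and fit on each cell, by least squares, a polynomial of degree at most $\lfloor\kappa\rfloor$ in each coordinate. Taylor's theorem gives the approximation rate. Suppose the cell of $s_0$ contains $N$ sites. Let $\phi$ be the vector of monomials in coordinates scaled to this cell, and let $R$ be the average of $\phi(s_i)\phi(s_i)'$ over these sites. Then $w_i=\phi(s_0)'R^{-1}\phi(s_i)/N$ in the cell and $w_i=0$ outside it. These weights reproduce $\Theta_n$ at $s_0$, and
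\[
\Big(\sum_i|w_i|\Big)^2\le N\sum_iw_i^2=\phi(s_0)'R^{-1}\phi(s_0),
\]
which is bounded when $R\succeq cI$. For the corresponding stability of least squares with splines and wavelets at random sites, see Huang (2003) and Chen and Christensen (2015). Some condition on the sites is needed, because the data do not determine $a(s_0)$ if no site is near $s_0$.

\emph{The scaling in Condition \ref{c:sieve}(a).} Take $\kappa<\delta$, $\gamma=0$ and $T\ge n^3$, and a grid of sites whose distance from $s_0$ is of order $n^{-1/2}$. Add to $a_1$ a smooth bump at $s_0$ that avoids all sites, with radius of order $n^{-1/2}$ and height of order $n^{-\kappa/2}$. The unscaled H\"older norm stays bounded and the data do not change. The target $\xi(s_0)$ changes by a mean square of order $n^{-\kappa}$, while the rate in Theorem \ref{th:krig} is $O(n^{-\delta})$. So no predictor attains that rate over an unscaled H\"older ball.

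\end{document}
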